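# The price of clustering consistency with Dirichlet process mixtures of normals

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior on the concentration parameter $\alpha$ is known to make a Dirichlet process mixture consistent for the number of clusters when the true components have bounded and disjoint supports. We determine how far this extends to location mixtures with isotropic normal kernels. The data come from a mixture of $t$ normals with identity covariance, and the base measure has a bounded, continuous and positive density.

If the prior density of $\alpha$ behaves like $\alpha^\beta$ at the origin, we prove a bound that holds for every prior on the kernel variance. For $0<\gamma\le1/2$, the posterior probability of having both $t$ clusters and a distribution within $n^{-\gamma}$ of the truth is asymptotically at most $(1-\gamma)^{t+\beta}$.

On the real line, if $\alpha$ also has finite moments, the bound is attained for every $\gamma<1/2$ by a fixed prior supported above the true variance. The case $\gamma=0$ gives a single model that is consistent for both the density and the number of clusters at every finite mixture of unit-variance normals, with no separation condition. In two or more dimensions, no fixed prior on $\alpha$ and no prior on the scalar variance achieve this.

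**Key Words:** Bayesian nonparametrics; Clustering; Consistency; Contraction rate; Dirichlet process mixture; Number of components.

## 1 Introduction

Mixing a normal kernel over a Dirichlet process (Ferguson, 1973; Lo, 1984; Escobar and West, 1995) gives a model that is used for two purposes at once. The random mixture estimates the density of the observations, and the ties among the latent locations divide them into clusters. When the data come from a finite normal mixture, the first task can be carried out at a nearly parametric rate (Ghosal and van der Vaart, 2001). The second is more delicate. For a fixed concentration parameter $\alpha$, Miller and Harrison (2013, 2014) showed that the posterior does not concentrate on the true number of components. Ascolani (2026) proved that the number of clusters is of order $\log n$ when $\alpha$ is fixed and large enough.

Ascolani, Lijoi, Rebaudo and Zanella (2023) found that a prior on $\alpha$ can restore consistency. Their general theorem needs kernels of bounded support and true components that do not overlap. Their only result for the normal kernel concerns constant data. They ask for extensions to other kernels and to overlapping components, and they expect that a slightly misspecified kernel will make the number of clusters diverge.

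Our starting point is their example with constant data, which we read as an extreme case of a kernel that is wider than the true components. On the real line we show that any sufficiently small excess of kernel variance gives consistency at a finite normal mixture, however much its components overlap. The excess can be driven to zero by a prior that does not depend on the sample size, so that the density is recovered as well. This prior uses the true component variance as the lower end of its support. If that variance is unknown, a data-based kernel variance also gives the right number of clusters.

The excess must vanish slowly, and our main result shows that this cost cannot be avoided. Suppose that the prior density of $\alpha$ behaves like $\alpha^\beta$ at zero. Whatever the prior on the kernel variance, a posterior that learns the distribution at rate $n^{-\gamma}$, with $0<\gamma\le1/2$, leaves asymptotic probability at least
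$$1-(1-\gamma)^{t+\beta}$$
on wrong numbers of clusters. On the line our construction attains this value for every $\gamma<1/2$, so the trade-off is exact. In higher dimensions, with isotropic kernels, there is a three-component mixture at which even weak consistency is incompatible with consistency for the number of clusters. Section 5 gives further comparisons with the literature.

## 2 Normal mixtures and random partitions

For $\varepsilon>-1$, let $k_\varepsilon(\cdot\mid\theta)$ be the $N\{\theta,(1+\varepsilon)I_d\}$ density on $\mathbb R^d$. We study the model
$$X_i\mid\theta_i,\varepsilon\overset{\rm ind}{\sim}k_\varepsilon(\cdot\mid\theta_i),\qquad \theta_i\mid\tilde P\overset{\rm iid}{\sim}\tilde P,\qquad \tilde P\mid\alpha\sim{\rm DP}(\alpha,Q_0),\qquad \alpha\sim\pi,\qquad\varepsilon\sim\Lambda,\tag{1}$$
where $\varepsilon$ is independent of $\alpha$, $\tilde P$ and the $\theta_i$. The random density is $\tilde f=\int k_\varepsilon(\cdot\mid\theta)\tilde P(d\theta)$. The number of clusters $K_n$ is the number of distinct values among $\theta_1,\dots,\theta_n$.

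Write $\alpha^{(n)}$ for the ascending factorial. Given $\alpha$, a partition of $\{1,\dots,n\}$ with block sizes $a_1,\dots,a_s$ has probability $\alpha^s\prod_j(a_j-1)!/\alpha^{(n)}$. Its marginal probability is therefore
$$V_{n,s}\prod_{j=1}^s(a_j-1)!,\qquad V_{n,s}=\int\frac{\alpha^s}{\alpha^{(n)}}\,\pi(d\alpha).\tag{2}$$
Given $K_n$, the variable $\alpha$ is independent of the partition, the cluster locations, $\varepsilon$ and the data.

The observations are in fact independent draws from a distribution $P$ with density
$$f=\sum_{j=1}^tp_j\varphi_j,\qquad\varphi_j=\varphi(\cdot-\theta_j^*),\tag{3}$$
where $\varphi$ is the standard normal density, the $p_j$ are positive and the $\theta_j^*$ are distinct. We use ${\rm pr}$ and $E$ for model (1), and $E_P$, $o_P$ and $O_P$ for sampling from (3). Consistency for the number of clusters means that ${\rm pr}(K_n=t\mid X_{1:n})\to1$ in $P$-probability. Finally, $d_K(g,f)$ is the supremum distance between the distribution functions of $g$ and $f$, so that $d_K(g,f)\le\|g-f\|_1$.

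## 3 Main results

We use the following assumptions.

- **A1.** *Behaviour at the origin:* $\pi$ has a density, and for some $\beta>-1$ the ratio $\pi(\alpha)/\alpha^\beta$ has a finite positive limit as $\alpha\to0$.
- **A2.** *Moments:* $\pi$ has finite moments of all orders.
- **A3.** *Base measure:* $Q_0$ has a bounded, continuous and strictly positive density.

Every gamma prior satisfies A1 and A2, with $\beta+1$ equal to its shape and no restriction on its rate. Every nondegenerate normal base measure satisfies A3.

### 3.1 A general bound for all priors on the kernel variance

**Theorem 1.** *Let $d\ge1$, let $f$ be as in (3), and assume A3. Let the prior $\Lambda$ be arbitrary, possibly depending on $n$. Let $0<\gamma\le1/2$ and $\delta_n\le n^{-\gamma+o(1)}$.*

*(i) Under A1,*
$${\rm pr}\{K_n=t,\ d_K(\tilde f,f)\le\delta_n\mid X_{1:n}\}\le(1-\gamma)^{t+\beta}+o_P(1).$$

*(ii) For any fixed probability measure $\pi$ on $(0,\infty)$,*
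$$\liminf_{n\to\infty}E_P\big[{\rm pr}\{K_n=t,\ d_K(\tilde f,f)\le\delta_n\mid X_{1:n}\}\big]\le\frac1{1+\gamma(t-1)}.$$

Thus consistency for the number of clusters rules out every polynomial contraction rate, even in the weak metric $d_K$. When $t\ge2$, this is so for every fixed prior on $\alpha$. As an illustration, take an exponential prior on $\alpha$ and $t=3$. A posterior contracting at rate $n^{-1/4}$ gives the true number of clusters asymptotic probability at most $27/64$.

### 3.2 Attaining the bound on the real line

For $0\le\gamma<1/2$, let $\Lambda_\gamma$ have density proportional to $\exp\{-\psi_\gamma(\varepsilon)\}$ on $(0,1)$, where
$$\psi_0(\varepsilon)=e^{1/\varepsilon},\qquad\psi_\gamma(\varepsilon)=\varepsilon^{2-1/\gamma}\quad(\gamma>0).$$
These priors do not depend on $n$, $t$, the weights or the locations.

**Theorem 2.** *Let $d=1$, let $f$ be as in (3), and assume A1–A3. There are constants $\varepsilon_0,C_0>0$, depending only on $f$, with the following property. Let $0\le\gamma<1/2$ and suppose that one of the following holds:*

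*(a) $\Lambda=\Lambda_\gamma$, with $\delta_n=1/\log n$ if $\gamma=0$ and $\delta_n=n^{-\gamma}$ otherwise;*

*(b) $\varepsilon$ is fixed at a value $\delta_n\in(0,\varepsilon_0]$ such that $\log(1/\delta_n)/\log n\to\gamma$.*

*Then, in $P$-probability,*
$${\rm pr}(K_n=t+r\mid X_{1:n})\to\frac{(t+\beta)^{(r)}}{r!}\,\gamma^r(1-\gamma)^{t+\beta}\qquad(r=0,1,\dots),\tag{4}$$
*with the convention $0^0=1$. Moreover, ${\rm pr}(\|\tilde f-f\|_1\le C_0\varepsilon_n\mid X_{1:n})\to1$ in $P$-probability for a deterministic sequence $\varepsilon_n\asymp\delta_n$.*

Taking $r=0$ shows that Theorem 1(i) is sharp on the line for every $\gamma<1/2$, every $\beta$ and every $f$. Taking $\gamma=0$ gives the following.

**Corollary 1.** *Let $d=1$, assume A1–A3, and give $\varepsilon$ the prior density proportional to $\exp(-e^{1/\varepsilon})$ on $(0,1)$. At every finite mixture of unit-variance normals, the posterior is consistent both for the number of clusters and for the density in $L^1$.*

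The prior on $\alpha$ is needed here. For fixed $\alpha$, the argument of Miller and Harrison (2014), which moves one observation to a new cluster, applies uniformly in $\varepsilon\in(0,1)$.

Like the general theorem of Ascolani et al. (2023), Corollary 1 treats the scale of the components as known. Case (b) allows it to be estimated. Let $s_n^2$ be the variance of the distribution that gives $X_i$ a weight proportional to $\exp\{(\log n)^{1/3}X_i\}$.

**Corollary 2.** *Let $d=1$, assume A1–A3, and let the data come from a $t$-component normal mixture with an unknown common variance. If the kernel variance in (1) is set to $(\lceil s_n^2\log n\rceil+2)/\log n$, then ${\rm pr}(K_n=t\mid X_{1:n})\to1$ in probability.*

### 3.3 Higher dimensions

On the line, consistency for the number of clusters can be obtained by accepting a slow contraction rate. In higher dimensions no rate is slow enough.

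**Theorem 3.** *Let $d\ge2$ and assume A3. There are a density $f$ as in (3), with $t=3$, and a constant $\delta_0>0$ with the following property. For any fixed probability measure $\pi$ on $(0,\infty)$ and any $\Lambda$, possibly depending on $n$,*
$$\liminf_{n\to\infty}E_P\big[{\rm pr}\{K_n=3,\ d_K(\tilde f,f)\le\delta_0\mid X_{1:n}\}\big]\le\frac12.$$
*Under A1, the posterior probability in brackets is at most $2^{-(3+\beta)}+o_P(1)$.*

The example has equal weights at the vertices of a small equilateral triangle.

## 4 Methodology and proof technique

### 4.1 The role of the concentration parameter

Following Ascolani et al. (2023), we isolate the effect of $\pi$ in the ratios
$$C_n(r)=V_{n,t+r}/V_{n,t}=E(\alpha^r\mid K_n=t).$$
They show that $C_n(r)$ has order $(\log n)^{-r}$. We need the exact constant, and also a bound valid for all priors.

**Lemma 1.** *(i) Under A1, $(\log n)^rC_n(r)\to(t+\beta)^{(r)}$ for every $r$, and $E\{n^{\alpha/2}1(\alpha\le n^{1/4})\mid K_n=t\}$ is bounded in $n$.*

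*(ii) For any $\pi$ on $(0,\infty)$, the sequence $C_n(1)$, $n>t$, is bounded, and $\limsup_n C_n(1)\log n\ge t-1$.*

### 4.2 The role of small clusters

Suppose that there are $s$ clusters, with sizes $a_j$ and locations $\mu_j$. Take independent $v_j\sim{\rm Gamma}(a_j,1)$, $v_0\sim{\rm Gamma}(\alpha,1)$ and $P'\sim{\rm DP}(\alpha,Q_0)$. By conjugacy (Ferguson, 1973), we may write
$$\tilde P=\frac{\sum_{j=1}^sv_j\delta_{\mu_j}+v_0P'}{v_++v_0},\qquad v_+=\sum_{j=1}^sv_j\sim{\rm Gamma}(n,1).\tag{5}$$

Let $\mathcal B$ be an event determined by $\varepsilon$ and the unordered pairs $(v_j,\mu_j)$. Each partition corresponds to $s!$ surjections $z:\{1,\dots,n\}\to\{1,\dots,s\}$. Hence (2) gives ${\rm pr}(K_n=s,\mathcal B,X_{1:n})=V_{n,s}M_s(\mathcal B)$, where
$$M_s(\mathcal B)=\frac1{s!}\int_{\mathcal B}\Big\{\sum_{z\text{ onto}}\prod_{i=1}^nv_{z_i}k_\varepsilon(X_i\mid\mu_{z_i})\Big\}\Big\{\prod_{j=1}^se^{-v_j}\frac{dv_j}{v_j}Q_0(d\mu_j)\Big\}\Lambda(d\varepsilon).\tag{6}$$

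For $\xi=(w_1,\dots,w_t,\mu_1,\dots,\mu_t)$, put $f_{\xi,\varepsilon}=\sum_jw_jk_\varepsilon(\cdot\mid\mu_j)$. The weights are positive but need not sum to one. Let $\xi^*$ be the true value of $\xi$.

Fix $0<\gamma_1<\gamma_2<1/2$ and $B>0$, and put $q_B=Q_0(|\theta|\le B)$. Let $\mathcal E_r$ be the event that $K_n=t+r$ and that the clusters can be labelled so that:

- the first $t$ satisfy $|\xi-\xi^*|+|\varepsilon|\le n^{-\gamma_2}$, where $w_j=v_j/n$;
- the other $r$ satisfy $\log n\le v_j\le n^{\gamma_1}$ and $|\mu_j|\le B$.

**Proposition 1.** *Assume A3. For any $d$ and fixed $r$, uniformly in $\Lambda$,*
$${\rm pr}(\mathcal E_r\mid X_{1:n})=\{1+o_P(1)\}\,C_n(r)\,\frac{(\gamma_1q_B\log n)^r}{r!}\,{\rm pr}(\mathcal E_0\mid X_{1:n}).$$

When the fitted mixture is accurate to $n^{-\gamma}$, the likelihood is indifferent to an extra cluster of size well below $n^\gamma$. Such clusters have total weight about $\gamma\log n$ under the measure $dv/v$. This cancels the factor $1/\log n$ supplied by the prior on $\alpha$, and Theorem 1 follows.

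### 4.3 The role of a wider kernel

For Theorem 2 we must also exclude larger extra clusters. We write $Ph=\int h\,dP$.

**Proposition 2.** *Let $d=1$. For some $\varepsilon_0>0$ there is a smooth curve $\xi_\varepsilon=(w_{j\varepsilon},\mu_{j\varepsilon})_{j\le t}$, $0\le\varepsilon\le\varepsilon_0$, such that $\xi_0=\xi^*$ and $f_\varepsilon=f_{\xi_\varepsilon,\varepsilon}$ is a probability density. The functions*
$$D_\varepsilon(\theta)=P\{k_\varepsilon(\cdot\mid\theta)/f_\varepsilon\},\qquad L(\varepsilon)=P\log(f/f_\varepsilon)$$
*have the following properties, for constants $c,C>0$.*

*(i) $\xi_\varepsilon$ is a stationary point of $\xi\mapsto P\log f_{\xi,\varepsilon}-\sum_jw_j$. Equivalently, $D_\varepsilon(\mu_{j\varepsilon})=1$ and $D'_\varepsilon(\mu_{j\varepsilon})=0$ for all $j$.*

*(ii) For all real $\theta$, $\ 1-D_\varepsilon(\theta)\ge c\,\varepsilon\min\{1,\min_j(\theta-\mu_{j\varepsilon})^2\}$.*

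*(iii) $L(0)=L'(0)=0$ and $c\le L''\le C$.*

Here $D_\varepsilon$ is the gradient function of Lindsay (1983). The proof counts its zeros by the variation-diminishing property of the normal kernel (Karlin, 1968). Sign changes and zeros of gradient functions have been used for other purposes by Lindsay and Roeder (1992) and Polyanskiy and Wu (2020).

We then bound sums over partitions in expectation, as Ascolani et al. (2023) do. Likelihood ratios are taken with respect to $f_\varepsilon$ rather than $f$, as is usual under misspecification (Kleijn and van der Vaart, 2006). An extra cluster of size $b$ at $\theta$ contributes a factor $D_\varepsilon(\theta)^b/b$. By (ii), sizes beyond $1/\varepsilon$ are suppressed, and the total weight of an extra cluster is at most $\log(1/\varepsilon)+O(1)$.

## 5 Discussion

The trade-off in Theorem 1 comes from the Dirichlet process and is not intrinsic to the statistical problem. A finite mixture with a prior on its order can recover $t$ and contract at a nearly parametric rate (Guha, Ho and Nguyen, 2021). The conflict is reminiscent of the one between consistent model selection and optimal estimation (Yang, 2005), but here it occurs at a single fixed distribution.

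Earlier remedies that apply to normal kernels change the prior on the weights as $n$ grows. Ohn and Lin (2023) send $\alpha$ to zero deterministically and obtain an upper bound on the number of clusters. Zeng, Miller and Duan (2023) obtain consistency by modifying the stick-breaking construction. Alamichel et al. (2022) study consistency after post-processing. Corollary 1 concerns the unprocessed posterior of a Dirichlet process mixture whose prior does not change with $n$. In a non-Bayesian setting, Aragam and Yang (2024) use an enlarged bandwidth to reduce the number of atoms of the nonparametric maximum likelihood estimator.

Theorem 2(b) with constant $\varepsilon$ shows that a slightly misspecified kernel need not make the number of clusters diverge. This does not contradict Cai, Campbell and Broderick (2021). Their divergence theorem requires the truth to lie in the Kullback–Leibler support of the prior, which fails when the kernel is too wide.

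Our results are pointwise in $f$, and they assume one scalar variance shared by all clusters. We have not treated anisotropic or cluster-specific covariances. The prior $\Lambda_0$ shows what is possible, but Theorem 1 gives a reason not to use it when the density is also of interest.

# Supplementary material

We prove the results of Section 4 first, and then those of Section 3. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $P_n$ for the empirical measure, $\langle g,h\rangle=\int gh/f$, and $\|\cdot\|$ for the associated norm.

## S.1 Preliminary facts

Let $\mathcal N$ be a small closed ball around $(\xi^*,0)$, on which $|\varepsilon|\le1/2$ and the weights are bounded away from zero.

We use the following consequence of van der Vaart (1998, Theorem 19.5 and Example 19.7). Let $u$ range over a compact convex Euclidean set, and suppose that $|h_u|+|\nabla_uh_u|$ has an envelope in $L^2(P)$. Then $\sup_u|(P_n-P)h_u|=O_P(n^{-1/2})$.

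On $\mathcal N\times\{|\theta|\le B\}$, the functions $k_\varepsilon(x\mid\theta)/f_{\xi,\varepsilon}(x)$ and $\log f_{\xi,\varepsilon}(x)$ are bounded in absolute value by $Ce^{C|x|}$. The same holds for their parameter derivatives of any fixed order. Their $P$-integrals are therefore smooth in the parameters, and
$$\sup\big|(P_n-P)\{k_\varepsilon(\cdot\mid\theta)/f_{\xi,\varepsilon}\}\big|+\sup\big|(P_n-P)\nabla_{\xi,\varepsilon}\log f_{\xi,\varepsilon}\big|=O_P(n^{-1/2}).\tag{S.1}$$

Next, the sum over surjections in (6) equals $\omega\prod_iF(X_i)$, where $F=\sum_jv_jk_\varepsilon(\cdot\mid\mu_j)$. Here $\omega$ is the probability that every label is used when observation $i$ independently receives label $j$ with probability $v_jk_\varepsilon(X_i\mid\mu_j)/F(X_i)$.

With probability tending to one,
$$P_n(|x|\le1)\ge P(|x|\le1)/2.\tag{S.2}$$
Suppose that the $\mu_j$ lie in a fixed bounded set, $|\varepsilon|\le1/2$ and $v_+\le3n$. Each observation in the unit ball then receives label $j$ with probability at least $cv_j/n$. So (S.2) implies
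$$1-\sum_je^{-cv_j}\le\omega\le1.\tag{S.3}$$

**Lemma S.1.** *For all $\varepsilon>-1$ and all $\xi$ with $\sum_jw_j=1$, after a suitable relabelling,*
$$d_K(f_{\xi,\varepsilon},f)\ge c\min(1,|\xi-\xi^*|+|\varepsilon|).$$

*Proof.* The partial derivatives of $f_{\xi,\varepsilon}$ at $(\xi^*,0)$ are $\varphi_j$, $-p_j\nabla\varphi_j$ and $\Delta f/2$. They are linearly independent. To see this, take Fourier transforms and use the linear independence of distinct exponentials over the polynomials. The map from $(\xi,\varepsilon)$ to the distribution function thus has an injective differential, which proves the inequality near $(\xi^*,0)$.

It remains to show that $d_K\to0$ forces $(\xi,\varepsilon)\to(\xi^*,0)$, up to labels. Along such a sequence the variances are bounded and the mixing measures are tight. Any limit point consists of a measure $G$ with at most $t$ atoms and a variance $\sigma^2\ge0$ such that $G*N(0,\sigma^2I)=G^**N(0,I)$, where $G^*=\sum_jp_j\delta_{\theta_j^*}$. If $\sigma\ne1$, one of $G$ and $G^*$ would be absolutely continuous. Hence $\sigma=1$ and $G=G^*$. Since $G^*$ has exactly $t$ atoms, the parameters converge. ∎

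## S.2 Proof of Lemma 1

Put $h_n(\alpha)=\prod_{i=1}^{n-1}(1+\alpha/i)^{-1}$, so that $(n-1)!\,V_{n,s}=\int\alpha^{s-1}h_n(\alpha)\pi(d\alpha)$. For fixed $y$, we have $h_n(y/\log n)\to e^{-y}$. Since $\log(1+\alpha/i)\ge\alpha/(i+\alpha)$, for large $n$,
$$h_n(\alpha)\le\Big(\frac{1+\alpha}{n+\alpha}\Big)^\alpha\le n^{-2\alpha/3}\qquad(\alpha\le n^{1/4}).\tag{S.4}$$
For fixed $s$ and $a>0$, we also have
$$\sup_{\alpha\ge a}\alpha^{s-1}h_n(\alpha)\le(s-1)!\prod_{i=s}^{n-1}(1+a/i)^{-1}=O(n^{-a}).\tag{S.5}$$

(i) Let $c_\pi$ be the limit in A1, and choose $a$ such that $\pi(\alpha)\le2c_\pi\alpha^\beta$ on $(0,a)$. Substitute $\alpha=y/\log n$ on that interval. By (S.4), (S.5) and dominated convergence,
$$(\log n)^{s+\beta}(n-1)!\,V_{n,s}\to c_\pi\Gamma(s+\beta).$$
This gives the first claim. By (S.4), the expectation in the second claim is at most
$$C(\log n)^{t+\beta}\int\alpha^{t-1}n^{-\alpha/6}\pi(d\alpha).$$
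Splitting the integral at $a$ shows that this is bounded.

(ii) The conditional law of $\alpha$ given $K_{n+1}=t$ is obtained from that given $K_n=t$ by reweighting with the decreasing function $1/(n+\alpha)$. So $C_n(1)$ is nonincreasing, and it is finite for $n>t$.

Let $I_n=(n-1)!\,V_{n,t}$. By (S.4) and (S.5), $I_n\le C(\log n)^{-(t-1)}$. By Jensen's inequality,
$$I_{n+1}/I_n=E\{(1+\alpha/n)^{-1}\mid K_n=t\}\ge\exp\{-C_n(1)/n\}.$$
Therefore $\sum_{m=t+1}^{n-1}C_m(1)/m\ge(t-1)\log\log n-C$, which implies the claim. ∎

## S.3 Proof of Proposition 1

For large $n$, the $t$ large clusters in $\mathcal E_r$ are uniquely determined. Choosing their positions turns the factor $1/(t+r)!$ in (6) into $1/(t!\,r!)$. By (S.3), $\omega=1+o_P(1)$ uniformly on $\mathcal E_0$ and on $\mathcal E_r$.

Adding pairs $(u_l,\eta_l)$, $l\le r$, to a point of $\mathcal E_0$ multiplies $e^{-v_+}\prod_iF(X_i)$ by
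$$\exp\Big(-\sum_lu_l\Big)\prod_{i=1}^n(1+y_i),\qquad y_i=\sum_l\frac{u_l\,k_\varepsilon(X_i\mid\eta_l)}{nf_{\xi,\varepsilon}(X_i)}.\tag{S.6}$$
The smooth function $P\{k_\varepsilon(\cdot\mid\eta)/f_{\xi,\varepsilon}\}$ equals one at $(\xi^*,0)$ for every $\eta$. By (S.1) and the envelope bound, uniformly on $\mathcal E_r$,
$$\sum_iy_i=\sum_lu_l+O_P(n^{\gamma_1-\gamma_2}),\qquad\sum_iy_i^2=O_P(n^{2\gamma_1-1}).$$
Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, the factor (S.6) is $1+o_P(1)$ uniformly.

Each added pair is integrated against $u^{-1}du\,Q_0(d\eta)$ over a set of mass $q_B(\gamma_1\log n-\log\log n)$. Hence
$$M_{t+r}(\mathcal E_r)=\{1+o_P(1)\}\frac{(\gamma_1q_B\log n)^r}{r!}M_t(\mathcal E_0).$$
None of the error terms involves $\Lambda$. Multiplying by $V_{n,t+r}$ and normalizing completes the proof. ∎

## S.4 Proof of Proposition 2

Let $\mathcal D=\prod_{j=1}^t(d/dx-\theta_j^*)^2$. The next lemma is the form of variation diminution that we need.

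**Lemma S.2.** *Let $u$ be a smooth function such that $\mathcal D(u/\varphi)$ has no real zeros. Let $g$ be continuous and positive, with $|u|/g\le Ce^{C|x|}$. Then $\theta\mapsto\int k_\varepsilon(x\mid\theta)u(x)/g(x)\,dx$ has at most $2t$ real zeros, counted with multiplicity.*

*Proof.* By Rolle's theorem applied to $e^{-\lambda x}h(x)$, the operator $d/dx-\lambda$ lowers the number of zeros of $h$ by at most one. So $u$ has at most $2t$ zeros. Let $x_1,\dots,x_m$ be those at which it changes sign.

Up to a smooth positive factor, the integral equals $\int e^{sx}k_\varepsilon(x\mid0)u(x)/g(x)\,dx$, where $s=\theta/(1+\varepsilon)$. Applying $\prod_l(d/ds-x_l)$ produces an integrand of constant sign, and hence a function with no zeros. By Rolle's theorem again, the integral has at most $m\le2t$ zeros. ∎

*Proof of (i).* Let $\ell(\xi,\varepsilon)=P\log f_{\xi,\varepsilon}-\sum_jw_j$. At $(\xi^*,0)$ its gradient in $\xi$ vanishes. Its Hessian in $\xi$ there is minus the Gram matrix of the functions $\varphi_j$ and $-p_j\varphi_j'$, which is nonsingular. The implicit function theorem gives a smooth curve $\xi_\varepsilon$ of stationary points.

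The stationarity equations read $D_\varepsilon(\mu_{j\varepsilon})=1$ and $w_{j\varepsilon}D_\varepsilon'(\mu_{j\varepsilon})=0$. They imply $\sum_jw_{j\varepsilon}=\sum_jw_{j\varepsilon}D_\varepsilon(\mu_{j\varepsilon})=1$.

*Proof of (ii) on a compact interval.* Let $W$ be the span of the $\varphi_j$ and $\varphi_j'$. Let $\dot f$ be the derivative of $f_\varepsilon$ at $\varepsilon=0$, so that $\dot f-f''/2\in W$. Since $D_0\equiv1$,
$$(1-D_\varepsilon)/\varepsilon\to H,\qquad H(\theta)=\langle\varphi(\cdot-\theta),\dot f\rangle,\tag{S.7}$$
in $C^2$ on compact intervals, as $\varepsilon\to0$. Differentiating the stationarity equations gives $H(\theta_j^*)=H'(\theta_j^*)=0$, which says that $\dot f\perp W$. Therefore $\dot f=\sum_jp_ju_j/2$, where $u_j$ is the component of $\varphi_j''$ orthogonal to $W$.

The operator $\mathcal D$ annihilates $h/\varphi$ for $h\in W$, and $\mathcal D(u_j/\varphi)$ is a nonzero multiple of $e^{\theta_j^*x}$. By Lemma S.2, $H_j(\theta)=\langle\varphi(\cdot-\theta),u_j\rangle$ has at most $2t$ zeros. Since $u_j\perp W$, it vanishes at least doubly at each $\theta_i^*$. These zeros are therefore exactly double, and there are no others.

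Moreover, $H_j''(\theta_j^*)=\|u_j\|^2>0$, so $H_j\ge0$. Thus $H=\sum_jp_jH_j/2$ is positive away from the $\theta_i^*$, and $H''(\theta_i^*)>0$ for all $i$. Together with (S.7) and (i), this proves (ii) on $[-b,b]$ for small $\varepsilon_0$, where $b=1+\max_j|\theta_j^*|$.

*Proof of (ii) in the tails.* Order the locations and choose points
$$-b=y_0<\theta_1^*<y_1<\dots<\theta_t^*<y_t=b.$$
Put $\lambda=1-\varepsilon\min_lH(y_l)/2$. For small $\varepsilon>0$, the function $D_\varepsilon-\lambda$ is negative at each $y_l$ and positive at each $\mu_{j\varepsilon}$. So it has at least $2t$ zeros in $(-b,b)$. On the other hand,
$$D_\varepsilon(\theta)-\lambda=\int k_\varepsilon(x\mid\theta)\frac{f(x)-\lambda f_\varepsilon(x)}{f_\varepsilon(x)}\,dx.$$
Write $f_\varepsilon=\varphi*h_\varepsilon$, where $h_\varepsilon$ is the density of $\sum_jw_{j\varepsilon}N(\mu_{j\varepsilon},\varepsilon)$. Then
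$$\mathcal D\Big(\frac{f-\lambda f_\varepsilon}\varphi\Big)(x)=-\lambda\int\prod_j(y-\theta_j^*)^2\,e^{xy-y^2/2}h_\varepsilon(y)\,dy<0.$$
By Lemma S.2, $D_\varepsilon-\lambda$ has no further zeros. Hence $D_\varepsilon<\lambda$ outside $(-b,b)$, which completes (ii).

*Proof of (iii).* Since $\int f_\varepsilon=1$, we have $L(0)=L'(0)=0$ and $L''(0)=\|\dot f\|^2>0$. It suffices to decrease $\varepsilon_0$. ∎

## S.5 Proof of Theorem 1

Take $\gamma_1<\gamma_2<\gamma$. On $\{K_n=t\}$, let $\xi^+$ have weights $v_j/v_+$ and locations $\mu_j$. By (5),
$$d_K(\tilde f,f_{\xi^+,\varepsilon})\le v_0/(v_0+v_+).$$
Given $K_n=t$ and the data, the right-hand side has mean at most $C_n(1)/n=O(1/n)$. Also $v_+\sim{\rm Gamma}(n,1)$. So, outside an event of conditional probability $o(1)$, uniformly in the data,
$$d_K(\tilde f,f_{\xi^+,\varepsilon})\le n^{-1/2},\qquad|v_+/n-1|\le n^{-1/2}\log n.\tag{S.8}$$
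Lemma S.1 now gives
$${\rm pr}\{K_n=t,\ d_K(\tilde f,f)\le\delta_n\mid X_{1:n}\}\le{\rm pr}(\mathcal E_0\mid X_{1:n})+o(1).$$

The events $\mathcal E_r$ are disjoint. By Proposition 1, for every fixed $R$,
$${\rm pr}(\mathcal E_0\mid X_{1:n})\le\{1+o_P(1)\}\Big\{\sum_{r=0}^RC_n(r)\frac{(\gamma_1q_B\log n)^r}{r!}\Big\}^{-1}.\tag{S.9}$$
Under A1, the sum converges to $\sum_{r\le R}(t+\beta)^{(r)}(\gamma_1q_B)^r/r!$. This tends to $(1-\gamma)^{-(t+\beta)}$ as $\gamma_1\uparrow\gamma$ and $B,R\to\infty$, which proves (i).

For (ii), take $R=1$ and use a subsequence along which $\liminf C_n(1)\log n\ge t-1$. Take expectations, and then let $\gamma_1\uparrow\gamma$ and $B\to\infty$. ∎

## S.6 Proof of Theorem 2

Call a sequence *negligible* if it is $O(n^{-k})$ for every $k$. We take $\varepsilon_0$ small enough that the curve $(\xi_\varepsilon,\varepsilon)$ lies in the interior of $\mathcal N$.

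### Step 1. A statistic that locates the large clusters

Let $T=(\varphi_1,\varphi_1',\dots,\varphi_t,\varphi_t')$, which is a bounded function. Define probability densities and mean vectors by
$$g_{\varepsilon,\theta}=\frac{k_\varepsilon(\cdot\mid\theta)f}{D_\varepsilon(\theta)f_\varepsilon},\qquad\tau_\varepsilon(\theta)=\int Tg_{\varepsilon,\theta}.$$
Proposition 2(i) gives $PT=\sum_jw_{j\varepsilon}\tau_\varepsilon(\mu_{j\varepsilon})$.

Up to signs, the $2t$ vectors $\tau_0(\theta_j^*)$ and $\tau_0'(\theta_j^*)$ form the Gram matrix of $T$ in $L^2(dx)$. They are therefore linearly independent. Now use the identity
$$w\tau_\varepsilon(\mu)-w'\tau_\varepsilon(\mu')=(w-w')\tau_\varepsilon(\mu')+w(\mu-\mu')\int_0^1\tau_\varepsilon'\{\mu'+s(\mu-\mu')\}\,ds.$$
By continuity, there are disjoint closed intervals $U_j$, centred at the $\theta_j^*$, and a constant $c_1>0$ such that
$$\Big|\sum_j\{w_j\tau_\varepsilon(\mu_j)-w_j'\tau_\varepsilon(\mu_j')\}\Big|\ge c_1\sum_j\big(|w_j-w_j'|+w_j|\mu_j-\mu_j'|\big).\tag{S.10}$$
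This holds for all small $\varepsilon$, all nonnegative weights and all $\mu_j,\mu_j'\in U_j$.

Choose $c_0>0$ with $(2+\sup|T|)c_0\le c_1\min_jp_j/4$. Shrink the $U_j$, and then $\varepsilon_0$, so that for $\varepsilon\le\varepsilon_0$:

- $\tau_\varepsilon$ oscillates by at most $c_0$ on each $U_j$;
- $\mu_{j\varepsilon}$ lies in the middle half of $U_j$;
- $w_{j\varepsilon}\ge3p_j/4$.

This fixes $\varepsilon_0$ in terms of $f$ alone. For the latent variables in (1), put
$$\zeta=n^{-1}\sum_{i=1}^n\tau_\varepsilon(\theta_i)-PT.$$

Suppose that some $U_j$ contains fewer than $np_j/2$ of the $\theta_i$. If at most $c_0n$ of the $\theta_i$ lie outside $\bigcup_jU_j$, then (S.10), with $\mu_j=\mu_j'=\mu_{j\varepsilon}$, gives $|\zeta|\ge c_0$. Otherwise Proposition 2(ii) applies to more than $c_0n$ of them, each at a distance bounded below from all the $\mu_{j\varepsilon}$. Thus
$$|\zeta|\ge c_0\quad\text{or}\quad\prod_iD_\varepsilon(\theta_i)\le e^{-cn\varepsilon}.\tag{S.11}$$

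### Step 2. The kernel variance

In case (b), put $\varepsilon_n=\delta_n$. In case (a), let $\varepsilon_n$ minimize the convex function $nL+\psi_\gamma$ on $(0,\varepsilon_0]$. For large $n$ it solves $nL'=-\psi_\gamma'$. Since $L'(\varepsilon)\asymp\varepsilon$, we get $\varepsilon_n\asymp\delta_n$.

In both cases, define a probability measure on $(0,\varepsilon_0]$ by
$$\nu_n(d\varepsilon)=z_n^{-1}e^{-n\{L(\varepsilon)-L(\varepsilon_n)\}}\Lambda(d\varepsilon),$$
where $z_n$ is the normalizing constant. Write $\chi_n(\varepsilon)=n^{1/2}|\varepsilon-\varepsilon_n|$ and $\mathcal I_n=(0,\varepsilon_0]\cap[\varepsilon_n/2,3\varepsilon_n/2]$.

In case (a), the function $nL+\psi_\gamma-c\chi_n^2/2$ is convex and is minimized at $\varepsilon_n$. So the density of $\chi_n$ under $\nu_n$ is a fixed half-normal density times a nonincreasing function. Hence $\chi_n$ is stochastically smaller than that half-normal variable. In case (b), $\chi_n=0$ under $\nu_n$.

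Since $\gamma<1/2$, we have $n\varepsilon_n^2\ge n^c$ for large $n$. It follows that, for each fixed $A>0$,
$$\int e^{A\chi_n}d\nu_n\le C,\qquad\int e^{-A\chi_n}d\nu_n\ge c,\qquad\int_{\mathcal I_n^c}e^{A\chi_n}d\nu_n\ \text{ is negligible}.\tag{S.12}$$

### Step 3. A lower bound on the marginal likelihood

Choose $u_0$ such that $|Pe^{iu_0x}|>e^{-(1+\varepsilon_0)u_0^2/2}$. This is possible because the average of $|\sum_jp_je^{iu\theta_j^*}|^2$ over long intervals of $u$ tends to $\sum_jp_j^2>0$.

Let $\Omega_n$ be the event that (S.2) holds and that each of
$$|(P_n-P)T|,\qquad|(P_n-P)e^{iu_0x}|,\qquad\sup_{\mathcal N}|(P_n-P)\nabla\log f_{\xi,\varepsilon}|$$
is at most $Mn^{-1/2}$. Its probability is arbitrarily close to one for large $M$ and $n$. It therefore suffices to work on $\Omega_n$ with $M$ fixed. The constants $c$ and $C$ may now depend on $M$.

Put $Y(\varepsilon)=\prod_if_\varepsilon(X_i)$. On $\Omega_n$, for $0\le\varepsilon\le\varepsilon_0$,
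$$\big|\log\{Y(\varepsilon)/Y(\varepsilon_n)\}+n\{L(\varepsilon)-L(\varepsilon_n)\}\big|\le C\chi_n(\varepsilon).\tag{S.13}$$
If $|\xi-\xi_\varepsilon|\le n^{-1/2}$, stationarity and Taylor's theorem also give
$$e^{-n\sum_jw_j}\prod_i\{nf_{\xi,\varepsilon}(X_i)\}\ge c\,n^ne^{-n}Y(\varepsilon).$$
This ball has volume of order $n^{-t}$. Integrate over it in (6), and use (S.3), A3, (S.12), (S.13) and Stirling's formula. On $\Omega_n$ we obtain
$${\rm pr}(X_{1:n})\ge c\,n!\,V_{n,t}\,n^{-t-1/2}z_nY(\varepsilon_n).\tag{S.14}$$
Note that $n!\,V_{n,t}\ge\int_0^1\alpha^t\pi(d\alpha)>0$.

We can now discard $\{\varepsilon>\varepsilon_0\}$ in case (a). On this event the characteristic function of $\tilde f$ at $u_0$ has modulus at most $e^{-(1+\varepsilon_0)u_0^2/2}$. Hoeffding's inequality, applied given $\tilde f$, yields
$$E_P\Big\{1_{\Omega_n}\frac{{\rm pr}(\varepsilon>\varepsilon_0,X_{1:n})}{Y(0)}\Big\}={\rm pr}(\varepsilon>\varepsilon_0,\ X_{1:n}\in\Omega_n)\le Ce^{-cn}.$$
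By (S.13) and (S.14), on $\Omega_n$,
$$\frac{{\rm pr}(X_{1:n})}{Y(0)}\ge e^{-C\sqrt n}\int_0^{\varepsilon_0}e^{-nL}d\Lambda=e^{-o(n)},$$
because $\Lambda$ charges every interval $(0,a)$. Hence $1_{\Omega_n}{\rm pr}(\varepsilon>\varepsilon_0\mid X_{1:n})\to0$ in mean.

### Step 4. An upper bound on posterior probabilities

Fix $\varepsilon\le\varepsilon_0$ and $\theta_1,\dots,\theta_n$. Change measure to $\prod_ig_{\varepsilon,\theta_i}$, under which $(P_n-P)T$ has mean $\zeta$. Hoeffding's inequality gives
$$E_P\Big\{1_{\Omega_n}\prod_i\frac{k_\varepsilon(X_i\mid\theta_i)}{f_\varepsilon(X_i)}\Big\}\le Ce^{-cn|\zeta|^2}\prod_iD_\varepsilon(\theta_i).$$
For an event $\mathcal B$ determined by $(\alpha,\varepsilon,\theta_1,\dots,\theta_n)$, define
$$J_\varepsilon(\mathcal B)=\frac{n^{t+1/2}}{n!\,V_{n,t}}\,E\Big\{1_{\mathcal B}\,e^{-cn|\zeta|^2}\prod_iD_\varepsilon(\theta_i)\ \Big|\ \varepsilon\Big\},$$
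where the expectation is under the prior. By (S.13) and (S.14),
$$E_P\{1_{\Omega_n}{\rm pr}(\mathcal B,\varepsilon\le\varepsilon_0\mid X_{1:n})\}\le C\int e^{C\chi_n(\varepsilon)}J_\varepsilon(\mathcal B)\,\nu_n(d\varepsilon).$$
Since $D_\varepsilon\le1$, we always have $J_\varepsilon\le Cn^{t+1/2}$. By (S.12) and Step 3, the posterior therefore concentrates on $\{\varepsilon\in\mathcal I_n\}$, and
$$E_P\{1_{\Omega_n}{\rm pr}(\mathcal B\mid X_{1:n})\}\le C\sup_{\varepsilon\in\mathcal I_n}J_\varepsilon(\mathcal B)+o(1).\tag{S.15}$$

Let $\mathcal G$ be the event that $\alpha\le n^{1/4}$ and that each $U_j$ contains at least $np_j/2$ of the $\theta_i$. By A2 and (S.11), $\sup_{\mathcal I_n}J_\varepsilon(\mathcal G^c)$ is negligible. In particular, the posterior probability of $\{K_n<t\}$ tends to zero.

### Step 5. Summing over partitions

On $\mathcal G\cap\{K_n=t+r\}$, each $U_j$ contains at most $r+1$ clusters. Call the largest one *principal*, breaking ties by location. Its size satisfies $a_j\ge np_j/\{2(r+1)\}$.

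Call the other $r$ clusters *secondary*, and denote their sizes and locations by $(b_l,\eta_l)$. Define a measure on $\mathbb N\times\mathbb R$ by
$$m_\varepsilon(\{b\}\times d\eta)=b^{-1}D_\varepsilon(\eta)^bQ_0(d\eta).$$

**Lemma S.3.** *There is a constant $C$, not depending on $r$, such that for all $\varepsilon\le\varepsilon_0$, all $r\ge0$ and all symmetric sets $S\subset(\mathbb N\times\mathbb R)^r$,*
$$J_\varepsilon\{\mathcal G,\ K_n=t+r,\ (b_l,\eta_l)_{l\le r}\in S\}\le C(r+1)^{2t}\Big(\frac2{\log n}\Big)^rm_\varepsilon^{\otimes r}(S).$$

*Proof.* Let $s=t+r$, and let $V'_{n,s}$ be the integral in (2) restricted to $\alpha\le n^{1/4}$. On $\{K_n=s,\ \alpha\le n^{1/4}\}$, the randomly ordered sizes and locations have prior measure
$$V'_{n,s}\,\frac{n!}{s!}\prod_{j=1}^s\frac{Q_0(d\mu_j)}{a_j},\qquad\sum_ja_j=n.$$
There are $s!/r!$ choices of positions for the principal clusters. Bound their factors $D_\varepsilon$ by one. The left-hand side of the lemma is then at most
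$$\frac{V'_{n,t+r}}{r!\,V_{n,t}}\,n^{t+1/2}\int_S\Big\{\sum_a\int_{U_1\times\dots\times U_t}e^{-cn|\zeta|^2}\prod_{j=1}^t\frac{Q_0(d\mu_j)}{a_j}\Big\}\,dm_\varepsilon^{\otimes r}.\tag{S.16}$$
Here $a$ ranges over the integer vectors with sum $n-\sum_lb_l$ and with $a_j\ge np_j/\{2(r+1)\}$.

Fix the secondary clusters and suppose that this range is nonempty. Let $(a^\circ,\mu^\circ)$ minimize $|\zeta|$, and let $\zeta^\circ$ be the corresponding value of $\zeta$. By (S.10),
$$|\zeta|\ge\tfrac12|\zeta-\zeta^\circ|\ge c\sum_j\Big(\frac{|a_j-a_j^\circ|}n+\frac{|\mu_j-\mu_j^\circ|}{r+1}\Big).$$
There are $t-1$ free sizes and $t$ locations, and the density of $Q_0$ is bounded. So the term in braces in (S.16) is at most
$$C\Big(\frac{r+1}n\Big)^t\,n^{(t-1)/2}\,\Big(\frac{r+1}{n^{1/2}}\Big)^t=C(r+1)^{2t}n^{-t-1/2}.$$
Finally, $(\alpha\log n/2)^r/r!\le n^{\alpha/2}$. Lemma 1(i) therefore gives $V'_{n,t+r}/(r!\,V_{n,t})\le C(2/\log n)^r$. ∎

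For $\varepsilon\in\mathcal I_n$, put $x(\eta)=\min\{1,\min_j(\eta-\mu_{j\varepsilon})^2\}$. By Proposition 2(ii) and the boundedness of the density of $Q_0$,
$$m_\varepsilon(b>1/\varepsilon_n)\le\int\sum_{b>1/\varepsilon_n}\frac{e^{-c\varepsilon_nbx(\eta)}}b\,Q_0(d\eta)\le\int\{C-\log x(\eta)\}\,Q_0(d\eta)\le C.\tag{S.17}$$
So $m_\varepsilon$ has total mass at most $\log(1/\varepsilon_n)+C=\{\gamma+o(1)\}\log n$. Since $2\gamma<1$, Lemma S.3 and (S.15) give
$$\limsup_nE_P\{1_{\Omega_n}{\rm pr}(K_n>t+R\mid X_{1:n})\}\le C\sum_{r>R}(r+1)^{2t}(2\gamma)^r.\tag{S.18}$$
For $\gamma=0$, taking $R=0$ proves (4).

### Step 6. The limit law and the contraction rate

Let $\gamma>0$, and fix $R$, $B$ and $\gamma_1<\gamma_2<\gamma$. Put
$$\mathcal T=\{(b,\eta):2\log n\le b\le n^{\gamma_1}/2,\ |\eta|\le B\}.$$
By (S.17) and $D_\varepsilon\le1$, uniformly on $\mathcal I_n$,
$$m_\varepsilon(\mathcal T^c)\le\{\gamma-\gamma_1+1-q_B+o(1)\}\log n.$$
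Consider the part of $\mathcal G\cap\{K_n\le t+R\}$ on which some secondary cluster lies outside $\mathcal T$. By Lemma S.3, it has $J_\varepsilon\le C_R\{\gamma-\gamma_1+1-q_B+o(1)\}$, where $C_R$ does not depend on $\gamma_1$ or $B$.

On the remaining part, the secondary clusters contain at most $n^{1/2}$ observations. By (S.10), the principal clusters satisfy
$$|\zeta|\ge c\,|(a/n,\mu)-\xi_\varepsilon|-Cn^{-1/2}.$$
So the configurations there with $|(a/n,\mu)-\xi_\varepsilon|>n^{-1/2}\log n$ have negligible $J_\varepsilon$.

Given any of the other configurations, the gamma variables in (5) satisfy the following with probability tending to one, uniformly:

- $|v_j-a_j|\le n^{1/2}\log n$ for the principal clusters;
- $b_l/2\le v_l\le2b_l$ for the secondary clusters;
- $v_0\le n^{1/2}$.

Also $|\xi_\varepsilon-\xi^*|+\varepsilon=O(\varepsilon_n)=o(n^{-\gamma_2})$ on $\mathcal I_n$. Such configurations therefore belong to $\mathcal E_0\cup\dots\cup\mathcal E_R$. By (5), they satisfy
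$$\|\tilde f-f\|_1\le\|f_\varepsilon-f\|_1+O(n^{-1/2}\log n)\le C_0\varepsilon_n\tag{S.19}$$
for large $n$, where $C_0$ depends only on $f$.

On $\Omega_n$, the posterior mass that we have discarded has asymptotic mean at most
$$C\sum_{r>R}(r+1)^{2t}(2\gamma)^r+C_R(\gamma-\gamma_1+1-q_B).$$
By Proposition 1 and Lemma 1(i), the posterior probabilities of $\mathcal E_0,\dots,\mathcal E_R$ are asymptotically proportional to $(t+\beta)^{(r)}(\gamma_1q_B)^r/r!$. Let $\gamma_1\uparrow\gamma$ and $B\to\infty$, and then let $R\to\infty$. This proves (4) and the contraction statement for $\gamma>0$.

For $\gamma=0$, Step 5 shows that there are no secondary clusters, with posterior probability tending to one. The argument leading to (S.19) then applies with $R=0$. ∎

## S.7 Proof of Corollary 2

Let $\sigma^2$ be the common variance, and put $u=(\log n)^{1/3}$. Tilting the true density by $e^{ux}$ gives a mixture of the laws $N(\theta_j^*+u\sigma^2,\sigma^2)$, with weights proportional to $p_je^{u\theta_j^*}$. Its variance is $\sigma^2+O(e^{-cu})$.

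For $l=0,1,2$, the statistic $P_n(x^le^{ux})$ has mean at most $e^{Cu^2}$ in absolute value, and standard deviation at most $n^{-1/2}e^{Cu^2}$. Also $Pe^{ux}\ge e^{-Cu}$. Hence $s_n^2-\sigma^2=o_P(1/\log n)$.

With probability tending to one, the chosen kernel variance is therefore one of the three deterministic values $(\lceil\sigma^2\log n\rceil+l)/\log n$, $l=1,2,3$. Each exceeds $\sigma^2$ by an amount between $1/\log n$ and $4/\log n$. Rescaling by $\sigma$ preserves A3, so Theorem 2(b) with $\gamma=0$ applies to each of the three sequences. A union bound completes the proof. ∎

## S.8 Proof of Theorem 3

Write $x=(z,y)\in\mathbb R^2\times\mathbb R^{d-2}$. Terms involving $y$ are absent when $d=2$. Take $p_j=1/3$ and $\theta_j^*=(\vartheta_j,0)$, where
$$\vartheta_j=\rho\,\{\cos(2\pi j/3),\ \sin(2\pi j/3)\}\qquad(j=1,2,3).$$

The first lemma shows that, at each kernel variance near one, three-component mixtures near the truth are beaten by a mixture that may use more components.

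**Lemma S.4.** *For sufficiently small $\rho>0$ there is a $\kappa_0>0$ with the following property. For $|\varepsilon|\le\kappa_0$ there is a mixture $g_\varepsilon$ of at most $3\cdot2^d$ kernels $k_\varepsilon$, with locations in a fixed bounded set, such that*
$$P_n\log(g_\varepsilon/f_{\xi,\varepsilon})\ge c\kappa^2-O_P(n^{-1/2})\,\kappa,\qquad\kappa=|\xi-\xi^*|+|\varepsilon|.$$
*This holds uniformly over $\kappa\le\kappa_0$ and $\sum_jw_j=1$.*

*Proof.* For $\varepsilon\le0$, replace each $\theta_j^*$ by the $2^d$ equally weighted points $\theta_j^*+|\varepsilon|^{1/2}(\pm1,\dots,\pm1)$. The resulting density $g_\varepsilon$ involves only even powers of $|\varepsilon|^{1/2}$, so it is smooth in $\varepsilon$ up to zero. Its left derivative there is $\dot g_-=\Delta f/2-\Delta f/2=0$.

For $\varepsilon\ge0$, put mass $6\varepsilon/\rho^2$ at the origin, and divide the rest equally among the points $(1+2\varepsilon/\rho^2)\theta_j^*$. The right derivative at zero is $\dot g_+=\Delta_yf/2+e$. Here $e(x)$ is obtained by applying the functional
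$$\mathcal Lh=\frac13\sum_j\Big[\tfrac12\Delta h(\vartheta_j)+\frac2{\rho^2}\,\vartheta_j\cdot\nabla h(\vartheta_j)+\frac6{\rho^2}\{h(0)-h(\vartheta_j)\}\Big]$$
to the function $\vartheta\mapsto\varphi\{x-(\vartheta,0)\}$.

The functional $\mathcal L$ annihilates constants. If $h$ is a homogeneous polynomial of degree $k\ge1$, then $\mathcal Lh$ is the average over the vertices of $\Delta h/2+(2k-6)h/\rho^2$. The vertices have mean zero and covariance $\rho^2I_2/2$, so this average vanishes for $k=1,2,3$. Taylor's theorem now gives
$$\|e\|\le C\rho^2,\tag{S.20}$$
with $C$ independent of $\rho\le1$.

The linear term of $f_{\xi,\varepsilon}-f$ in $(\xi-\xi^*,\varepsilon)$ is $u=\varepsilon\Delta_yf/2+u_1$. Here $u_1$ is $\varepsilon\Delta_zf/2$ plus a linear combination of the $\varphi_j$ and their first derivatives. Consider the cubic
$$q(z)=z_1^3-3z_1z_2^2-\tfrac32\rho|z|^2+\tfrac12\rho^3.$$
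It vanishes, together with its gradient, at each $\vartheta_j$, and $\Delta q=-6\rho$. The convolution of $q+3\rho$ with $\varphi$ equals $q$. Hence $q+3\rho$ integrates to zero against each $\varphi_j$ and $\nabla\varphi_j$, and
$$\int(q+3\rho)\,u_1\,dx=-3\rho\varepsilon.$$
By the Cauchy–Schwarz inequality, $\|u_1\|\ge c\rho|\varepsilon|$, with $c$ independent of $\rho\le1$.

In view of (S.20), we can fix $\rho$ so small that $\|u_1\|\ge2|\varepsilon|\,\|e\|$ for all $(\xi,\varepsilon)$. Constants may depend on $\rho$ from now on. The linear map $(\xi-\xi^*,\varepsilon)\mapsto u_1$ is injective, so $\|u_1\|\ge c\kappa$.

Both $e/f$ and $u_1/f$ are affine in $y$. Hence $e$ and $u_1$ are orthogonal to $\Delta_yf=(|y|^2-d+2)f$. With the sign chosen as that of $\varepsilon$, a second-order expansion of the two Kullback–Leibler divergences gives
$$P\log\frac{g_\varepsilon}{f_{\xi,\varepsilon}}=\frac{\|u\|^2-\varepsilon^2\|\dot g_\pm\|^2}2+O(\kappa^3)\ge\frac38\|u_1\|^2-C\kappa^3\ge c\kappa^2$$
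for small $\kappa$.

Finally, $g_0=f_{\xi^*,0}=f$. The bound (S.1) also holds for $\partial_\varepsilon\log g_\varepsilon$ on each side of zero, by the same envelope argument. So the empirical process term is $O_P(n^{-1/2})\kappa$, uniformly. ∎

**Lemma S.5.** *Let $\pi$ be any probability measure on $(0,\infty)$, and assume A3. Let $g$ be a mixture of at most $m$ kernels $k_\varepsilon$, with $|\varepsilon|\le1/2$ and locations in a fixed bounded set. Then, for all data,*
$${\rm pr}(X_{1:n}\mid\varepsilon)\ge c\,n^{-C}\prod_ig(X_i),$$
*where $c$ and $C$ do not depend on $g$ or $\varepsilon$.*

*Proof.* Let $\mu$ be a location of $g$, and let $A\subset\{1,\dots,n\}$. Apply Jensen's inequality on the ball $|\theta-\mu|\le n^{-1/2}$, on which the term of the log-likelihood that is linear in $\theta-\mu$ averages to zero. This gives
$$\int\prod_{i\in A}k_\varepsilon(X_i\mid\theta)\,Q_0(d\theta)\ge c\,n^{-d/2}\prod_{i\in A}k_\varepsilon(X_i\mid\mu).$$

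Now expand $\prod_ig(X_i)$ over labellings. Multinomial probabilities are at most one, so a labelling with nonzero counts $a_1,\dots,a_s$ has weight at most
$$\prod_ja_j!/n!\le n^m\prod_j(a_j-1)!/n!.$$
Each partition arises from at most $m!$ labellings. Finally, $n!\,V_{n,s}\ge c\,n^{-C}$ for $s\le m$, because $\pi$ charges some compact subinterval of $(0,\infty)$. Comparison with (2) proves the claim. ∎

*Proof of Theorem 3.* Fix $\gamma_1<\gamma_2<1/2$. Decrease $\kappa_0$, if necessary, so that $\kappa\le\kappa_0$ implies $(\xi,\varepsilon)\in\mathcal N$. Let $\mathcal S$ be the event that $K_n=3$ and
$$n^{-\gamma_2}/2\le|\xi^+-\xi^*|+|\varepsilon|\le\kappa_0$$
for some labelling. By (S.8) and Lemma S.1, there is a $\delta_0>0$, depending only on $f$, such that
$${\rm pr}\{K_n=3,\ d_K(\tilde f,f)\le\delta_0\mid X_{1:n}\}\le{\rm pr}(\mathcal E_0\mid X_{1:n})+{\rm pr}(\mathcal S\mid X_{1:n})+o(1).$$

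To bound the second term, use $\omega\le1$ in (6) and integrate out $v_+$, which gives a factor $(n-1)!$. The normalized weights are bounded below on $\mathcal S$, and $(n-1)!\,V_{n,3}\le2$. Hence
$${\rm pr}(\mathcal S,X_{1:n}\mid\varepsilon)\le C\sup_\xi\prod_if_{\xi,\varepsilon}(X_i),$$
where the supremum is over the values of $\xi^+$ allowed by $\mathcal S$.

By Lemmas S.4 and S.5, with probability tending to one,
$${\rm pr}(\mathcal S\mid X_{1:n},\varepsilon)\le Cn^C\exp(-cn^{1-2\gamma_2})$$
simultaneously for all $\varepsilon$. So ${\rm pr}(\mathcal S\mid X_{1:n})=o_P(1)$, whatever $\Lambda$ is.

It remains to apply (S.9) as in the proof of Theorem 1, with $t=3$ and $\gamma_1\uparrow1/2$. This gives both claims. ∎
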